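# Optimal Linear Convergence of DCA-based Algorithms to D-stationarity under Error Bound and Isocost

Claude

*Autonomous unpublished manuscript*

**Abstract** We study difference-of-convex programs whose subtracted part is a finite maximum of smooth convex functions. Tao and Li proved that two proximal DC algorithms with extrapolation converge linearly under piecewise error bound and isocost conditions. Their estimates require order $\tau^2$ iterations to halve the error, where $\tau$ is the error bound constant. We determine the best possible rate under these conditions. Let $r\le1$ be the ratio of the gradient Lipschitz constants of the subtracted pieces and of the smooth convex term. We show that the worst-case order for their algorithms is $\tau+r\tau^2$, and that no admissible extrapolation improves it. We then give a variant of order $\sqrt\tau+r^{3/2}\tau^2$, counted in proximal gradient steps and independent of the number of pieces. It does not need to know $\tau$, and it converges to an $A_{\varepsilon'}$-stationary, hence d-stationary, point. A matching lower bound holds for every deterministic first-order method.

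**Keywords** Difference-of-convex programming · linear convergence · error bound · acceleration · lower complexity bound

**Mathematics Subject Classification** 90C26 · 90C30 · 90C60

## 1 Introduction

Many sparse estimation models lead to the difference-of-convex (DC) program

$$\min_x\ F(x)=H(x)-G(x),\qquad H=H_s+H_n,\qquad G=\max_{1\le i\le m}g_i. \tag{1}$$

We call $F_i=H-g_i$ a *piece*, so that $F=\min_iF_i$. Write $\mathcal M_\varepsilon(x)=\{i:g_i(x)\ge G(x)-\varepsilon\}$ and $\mathcal M=\mathcal M_0$. We use the hypotheses of Tao and Li [18]. The smooth functions are taken to be defined everywhere, since extrapolated points can leave $\operatorname{dom}F$.

**Assumption 1**

(a) $H_n$ is proper, closed and convex. The functions $H_s,g_i:\mathbb R^n\to\mathbb R$ are convex and differentiable, $\nabla H_s$ is $L$-Lipschitz with $L>0$, and each $\nabla g_i$ is $\hat L$-Lipschitz.

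(b) $H_n$ and all $g_i$ are $\sigma$-strongly convex, with $\sigma>0$.

(c) $F$ is bounded below and has bounded sublevel sets.

One *step* means one evaluation of a map

$$S_i(z,x)=\operatorname*{argmin}_y\Big\{H_n(y)+\langle\nabla H_s(z)-\nabla g_i(x),y\rangle+\frac L2\|y-z\|^2\Big\}.$$

Put $T_i(x)=S_i(x,x)$. The fixed points of $T_i$ form the stationary set $\Omega_i=\{x:\nabla g_i(x)\in\partial H(x)\}$.

**Assumption 2** For each $i$ with $\Omega_i\neq\emptyset$:

(a) (Error bound) For each $\zeta\ge\inf F$ there are $\tau,\varepsilon_0>0$ such that $\operatorname{dist}(x,\Omega_i)\le\tau\|x-T_i(x)\|$ if $F(x)\le\zeta$ and $\|x-T_i(x)\|\le\varepsilon_0$.

(b) (Isocost) There is $\nu>0$ such that $F_i(u)=F_i(v)$ for all $u,v\in\Omega_i$ with $\|u-v\|<\nu$.

Given a starting point $x^0\in\operatorname{dom}F$, we fix a constant $\tau\ge1$ that is valid for all these pieces with $\zeta=F(x^0)$. We put $r=\hat L/L$.

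Pang, Razaviyayn and Alvarado [17] showed how to reach d-stationary points of (1) by examining all pieces in $\mathcal M_\varepsilon$. Extrapolated DC algorithms were developed in [12, 13, 20]. Dong and Tao [4] proved linear convergence under piecewise versions of the conditions of Luo and Tseng [14] and an additional regularity condition. Tao and Li removed that condition. Their main results [18, Theorems 3.2 and 4.2] give linear convergence of the algorithms sPDCA$_e$ and PEDCA$_e$ under Assumptions 1 and 2. More recently, Le Thi, Huynh and Pham Dinh [10] proved convergence of the whole sequence under piecewise Łojasiewicz inequalities, with exact convex subproblems. Randomized methods for d-stationarity appear in [6, 16].

Acceleration is better understood for a single piece. Restarted accelerated methods achieve a square-root dependence on the condition number for convex problems [8]. Under the Polyak–Łojasiewicz inequality alone, acceleration is impossible [21], although it can be recovered under further hypotheses [7, 9]. This leaves the following question. *What is the best linear rate under Assumptions 1 and 2, and does the extrapolation in sPDCA$_e$ and PEDCA$_e$ achieve it?*

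We answer this question for $r\le1$, where the smooth convex term has the larger curvature bound. The table gives the order of the work needed to halve the error.

| Method | Upper bound | Worst-case lower bound |
|---|---|---|
| sPDCA$_e$, PEDCA$_e$, as analyzed in [18] | $\tau^2$ iterations | none given |
| The same algorithms | $\tau+r\tau^2$ iterations (Theorem 3.1) | $\tau+r\tau^2$ (Theorem 3.2) |
| Algorithm 2 | $\sqrt\tau+r^{3/2}\tau^2$ steps (Theorem 4.1) | $\sqrt\tau+r^{3/2}\tau^2$, for all deterministic methods (Theorem 5.1) |

For PEDCA$_e$, the upper bounds suppose that the extrapolation parameters stay a fixed fraction below their threshold, and one iteration costs $|\mathcal M_\varepsilon(x^k)|$ steps. No such factor occurs for Algorithm 2. When $r\tau=O(1)$, as can be arranged for truncated $\ell_1$ regression, the guarantee improves from $\tau^2$ to $\sqrt\tau$.

The two extreme cases of Theorem 5.1 have precedents. The term $\sqrt\tau$ is the classical convex bound [15]. The order $\tau^2$ for $r$ of order one is implicit in the construction of Yue, Fang and Lin [21]. To our knowledge, the joint dependence on $r$ and $\tau$, its attainment for (1), and the obstruction in Theorem 3.2 are new.

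Section 2 collects definitions and two lemmas. Section 3 treats sPDCA$_e$ and PEDCA$_e$. Section 4 analyzes the accelerated algorithm, and Section 5 proves its optimality. Section 6 discusses a sparse regression model, and Section 7 concludes.

## 2 Preliminary

The convex model of $F_i$ at $x$ is

$$\varphi_{i,x}(y)=H(y)-g_i(x)-\langle\nabla g_i(x),y-x\rangle .$$

Assumption 1 gives $\sigma\le\hat L$ and

$$F_i(y)+\frac\sigma2\|y-x\|^2\le\varphi_{i,x}(y)\le F_i(y)+\frac{\hat L}2\|y-x\|^2. \tag{2}$$

**Definition 2.1** ([4, 17]) A point $x\in\operatorname{dom}F$ is *weak d-stationary* if $x\in\Omega_i$ for some $i\in\mathcal M(x)$, and *d-stationary* if this holds for all $i\in\mathcal M(x)$. It is *$A_\varepsilon$-stationary* if $F(x)\le\inf\varphi_{i,x}$ for all $i\in\mathcal M_\varepsilon(x)$.

The last inequality says that $\nabla g_i(x)$ is a $(G(x)-g_i(x))$-subgradient of $H$ at $x$. Thus $A_\varepsilon$-stationarity implies d-stationarity.

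Assumption 2 is local, so the rates it yields start at an index that depends on the instance. To compare upper and lower bounds we use a subclass on which they start at once.

**Definition 2.2** The class $\mathcal U(r,\tau)$ consists of the instances satisfying Assumption 1 with $\hat L=rL$ such that, for every $i$, the set $\Omega_i$ is nonempty, $F_i=\min F$ on $\Omega_i$, and $\operatorname{dist}(x,\Omega_i)\le\tau\|x-T_i(x)\|$ on $\operatorname{dom}F$.

These instances satisfy Assumption 2. The next lemma is standard.

**Lemma 2.1** *Under Assumption 1, the following hold.*

(i) *If $y=S_i(z,x)$, then $\varphi_{i,x}(y)+\frac{L+\sigma}2\|u-y\|^2\le\varphi_{i,x}(u)+\frac L2\|u-z\|^2$ for all $u$.*

(ii) *$S_i$ is continuous and $\|S_i(z,x)-T_i(x)\|\le\|z-x\|$.*

(iii) *$L\|x-T_i(x)\|\le\|w\|$ for all $w\in\partial H(x)-\nabla g_i(x)$.*

*Proof* In $\varphi_{i,x}(u)$, replace $H_s(u)$ by $H_s(z)+\langle\nabla H_s(z),u-z\rangle+\frac L2\|u-z\|^2$. The resulting function is $(L+\sigma)$-strongly convex, is minimized at $y$, and lies between $\varphi_{i,x}$ and $\varphi_{i,x}+\frac L2\|\cdot-z\|^2$. This proves (i). Next,

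$$S_i(z,x)=\operatorname{Prox}_{H_n/L}\big(z-(\nabla H_s(z)-\nabla g_i(x))/L\big).$$

Both the proximal map and $I-\nabla H_s/L$ are nonexpansive, which gives (ii). For (iii), compare $T_i(x)$ with $x=\operatorname{Prox}_{H_n/L}(x-(\nabla H_s(x)-\nabla g_i(x)-w)/L)$. □

Assumption 2 enters only through the following variant of [18, Lemmas 3.3 and 4.2].

**Lemma 2.2** *Let Assumptions 1 and 2 hold. Let points $p^k$, indices $i_k$ and a number $F^*$ satisfy*

$$F_{i_k}(p^k)\le F(x^0),\qquad\limsup_kF_{i_k}(p^k)\le F^*,\qquad p^k-T_{i_k}(p^k)\to0 .$$

*Then for all large $k$ there is $u^k$ with*

$$\|u^k-p^k\|\le\tau\|p^k-T_{i_k}(p^k)\|,\qquad F_{i_k}(u^k)\le F^*.$$

*On $\mathcal U(r,\tau)$ this holds for every $k$, with $F_{i_k}(u^k)=\min F$.*

*Proof* Suppose the conclusion fails along a subsequence. The points $p^k$ are bounded, so we may assume that $i_k=i$ and $p^k\to\bar p$ along it. Continuity of $T_i$ gives $\bar p\in\Omega_i$, and lower semicontinuity gives $F_i(\bar p)\le F^*$.

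Let $u^k$ be a projection of $p^k$ onto the closed set $\Omega_i$. Then $u^k\to\bar p$. For large $k$, Assumption 2(a) gives the distance estimate and Assumption 2(b) gives $F_i(u^k)=F_i(\bar p)$. This is a contradiction. The last assertion follows from Definition 2.2. □

## 3 The Sharp Linear Rate of sPDCA$_e$ and PEDCA$_e$

We analyze both algorithms of [18] through one scheme.

> **Algorithm 1**
>
> Choose $x^{-1}=x^0\in\operatorname{dom}F$, $\gamma>0$ and $\beta_k\in[0,\bar\beta]$. For $k=0,1,\dots$:
>
> 1. Put $z^k=x^k+\beta_k(x^k-x^{k-1})$, and choose an index set $J_k$ that meets $\mathcal M(x^k)$.
> 2. Compute $x^{k,i}=S_i(z^k,x^k)$ for $i\in J_k$.
> 3. Let $x^{k+1}$ be one of these points that minimizes $F(x^{k,i})+\frac\gamma2\|x^{k,i}-x^k\|^2$.

We require $L\bar\beta^2<\gamma<L+2\sigma$. Equivalently, for some $\delta>0$,

$$(1+\delta)L\bar\beta^2\le\gamma\le(1-\delta)L+2\sigma. \tag{3}$$

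When $J_k$ is a singleton, the scheme is sPDCA$_e$ and $\gamma$ does not affect the iterates. Condition (3) then admits every $\bar\beta^2<1+2\sigma/L$. In the smaller range $\bar\beta^2<\sigma/L$ of [18], one can take $\gamma=2\sigma$ and $\delta=1$. When $J_k=\mathcal M_\varepsilon(x^k)$ and $\gamma=\sigma$, the scheme is PEDCA$_e$, and one can take $\delta=\min\{1,\sigma/(L\bar\beta^2)-1\}$.

**Theorem 3.1** *Let Assumptions 1 and 2 and condition (3) hold. Put $\Gamma_0=\tau+r\tau^2$ and $E_k=F(x^k)+\frac\gamma2\|x^k-x^{k-1}\|^2$.*

(i) *$E_k$ decreases to a limit $F^*$, and for all large $k$,*

$$E_{k+1}-F^*\le\frac{6\Gamma_0}{6\Gamma_0+\delta}\,(E_k-F^*).$$

*On $\mathcal U(r,\tau)$ this holds for all $k\ge0$, and $F^*=\min F$.*

(ii) *$x^k$ converges R-linearly to a weak d-stationary point $x^\infty$, and $F(x^k)\to F^*$ R-linearly. If $J_k=\mathcal M_\varepsilon(x^k)$ infinitely often, for a fixed $\varepsilon>0$, then $x^\infty$ is d-stationary.*

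*Proof* (i) Write $d_k=\|x^k-x^{k-1}\|$ and $b_k=\beta_kd_k$. Lemma 2.1(i) with $u=x^k$, together with (2) and (3), gives

$$E_{k+1}+\frac{\delta L}2\|x^{k,i}-x^k\|^2\le F_i(x^k)+\frac L2b_k^2\qquad(i\in J_k). \tag{4}$$

Choose $j=j_k\in J_k\cap\mathcal M(x^k)$. Put $y=x^{k,j}$, $a_k=\|y-x^k\|$ and $s_k=a_k+b_k$. Then

$$E_k-E_{k+1}\ge\frac{\delta L}2a_k^2+\frac{\gamma-L\beta_k^2}2d_k^2\ge\frac{\delta L}4s_k^2. \tag{5}$$

Hence $F(x^k)\le E_k\le F(x^0)$, the sequence $E_k$ has a limit $F^*$, and $d_k,s_k\to0$. Lemma 2.1(ii) gives $\|x^k-T_j(x^k)\|\le s_k$. By Lemma 2.2, for large $k$ there is $u$ with $\|u-x^k\|\le\tau s_k$ and $F_j(u)\le F^*$. For this point,

$$\|u-z^k\|^2-\|u-y\|^2=2\langle u-x^k,y-z^k\rangle+b_k^2-a_k^2\le2\tau s_k^2+b_k^2-a_k^2 .$$

Inserting this in Lemma 2.1(i) and using (2), we obtain

$$F_j(y)+\frac{L+\sigma}2a_k^2\le F^*+\frac{\hat L}2\tau^2s_k^2+L\tau s_k^2+\frac L2b_k^2 .$$

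Since $\gamma\le L+2\sigma$, the quantity $E_{k+1}$ exceeds the left side by at most $\sigma a_k^2/2\le\hat Ls_k^2/2$. Using $\tau\ge1$ and (5), we get

$$E_{k+1}-F^*\le\frac32L\Gamma_0s_k^2\le\frac{6\Gamma_0}\delta(E_k-E_{k+1}).$$

This rearranges to the claim. On $\mathcal U(r,\tau)$ the last display holds for all $k$ with $\min F$ in place of $F^*$, which also forces $F^*=\min F$.

(ii) By (5), $d_k^2\le2(E_k-F^*)/(\gamma-L\bar\beta^2)$. Thus $d_k$ decays geometrically, and both convergence statements follow. If $i\in J_k$ infinitely often, pass to the limit in (4), using $F_i=F+G-g_i$:

$$\frac{\delta L}2\|T_i(x^\infty)-x^\infty\|^2\le G(x^\infty)-g_i(x^\infty).$$

An index equal to $j_k$ infinitely often lies in $\mathcal M(x^\infty)$, so $x^\infty$ is weak d-stationary. The last assertion follows because $\mathcal M(x^\infty)\subseteq\mathcal M_\varepsilon(x^k)$ for large $k$. □

*Remark 3.1* Theorems 4.1 and 4.2 of [18] state that the limit of PEDCA$_e$ is $A_{\varepsilon'}$-stationary for all $\varepsilon'<\varepsilon$. This can fail. On $\mathbb R^2$ take

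$$H_s=4x_2^2,\qquad H_n=\|x\|^2,\qquad g_1=\tfrac12\|x\|^2,\qquad g_2=g_1+x_1-\tfrac18,$$

with $L=8$, $\sigma=1$ and $\varepsilon>1/8$. Both pieces are strongly convex quadratics, so the assumptions hold. From $x^0=0$ the two candidates are $0$ and $(1/10,0)$, with objective values $0$ and $1/200$. The algorithm therefore stays at $0$. However, $\varphi_{2,0}(1/2,0)=-1/8<F(0)$, so $0$ is not $A_{1/8}$-stationary. Algorithm 2 below does have the stronger property.

We next show that the order $\Gamma_0$ cannot be improved by the choice of $\beta_k$. In the example, the active piece changes at every iteration and pulls along a new coordinate, where no momentum has accumulated.

Here and in Section 5, for $0<r\le1$, we use the normalization

$$\sigma=\frac r{2+r}\in\Big[\frac r3,\frac13\Big],\qquad L=1-\sigma,\qquad H_n=\frac\sigma2\|\cdot\|^2 . \tag{6}$$

It gives $rL=2\sigma$ and $x-T_i(x)=\nabla F_i(x)$.

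**Theorem 3.2** *Let $0<r\le1$, $\tau\ge100$, $\varepsilon>0$ and $K\in\mathbb N$. There are an instance in $\mathcal U(r,\tau)$ and a nonoptimal point $x^0$ such that every run of Algorithm 1 from $x^0$ with $J_k\subseteq\mathcal M_\varepsilon(x^k)$ and $0\le\beta_k\le1+\sigma/L$ satisfies*

$$F(x^k)-\min F\ge e^{-1296k/\Gamma_0}\,(F(x^0)-\min F)\qquad(0\le k\le K).$$

This range of $\beta_k$ contains all parameters allowed by (3). It also contains all sequences in $[0,1]$, including those produced by adaptive restarts.

*Proof* *The instance.* Use (6) and put

$$\mu=\frac1\tau,\qquad c=\mu+\frac\sigma2,\qquad A=\frac\mu2+\frac\sigma8,\qquad a=\frac{18\mu^2}A,\qquad R_i=R(1-a)^i,$$

where $R>0$ is chosen below. We have $c<L$ and $a\le36\mu\le0.36<L$. Define $P,Q>0$ by $L(Q-P)=aQ$ and $aPQ=2A$. Define $\psi$ by

$$\psi(0)=0,\qquad\psi'(t)=\mu+\frac\sigma2\big(t+\max\{0,\min\{t,1-t\}\}\big).$$

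Then $\psi'$ is nondecreasing and $\sigma$-Lipschitz, and $\psi(1)=c/2+A$. Moreover, $ct-\psi'(t)$ has the sign of $t-1$ and modulus at least $\mu|t-1|$.

For $x=(s,y_0,\dots,y_K)$ and $i=0,\dots,K$, set

$$H_s=\frac L2s^2+\frac c2\|y\|^2,\qquad g_i=\frac\sigma2\|x\|^2+LPR_is-\Big(\frac{LP^2}2+A\Big)R_i^2+R_i^2\psi(y_i/R_i).$$

Each $\nabla g_i$ is $2\sigma$-Lipschitz, and

$$F_i=\frac L2(s-PR_i)^2+AR_i^2+\frac c2\|y\|^2-R_i^2\psi(y_i/R_i).$$

Let $\bar x_i$ be the point with $s=PR_i$, $y_i=R_i$ and all other coordinates zero. By the properties of $\psi$, the function $F_i$ is coercive, $F_i(\bar x_i)=0$, and $\|\nabla F_i(x)\|\ge\mu\|x-\bar x_i\|$. So the instance belongs to $\mathcal U(r,\tau)$ and $\min F=0$.

*The trajectory.* Start at $x^0=(QR_0,0)$. We prove by induction that

$$s^k=QR_k,\qquad y_i^k=0\ \ (i\ge k),\qquad\mathcal M_\varepsilon(x^k)=\{k\}. \tag{7}$$

An iteration that uses piece $k$ has the form

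$$x^{k+1}=x^k-\nabla F_k(x^k)+\beta_k(L-c)\,(0,\,y^k-y^{k-1}).$$

It gives $s^{k+1}=QR_{k+1}$, $y_k^{k+1}=\mu R_k$, and $y_i^{k+1}=0$ for $i>k$. It remains to verify the last assertion of (7), assuming that the previous iterations used pieces $0,\dots,k-1$.

Fix $i<k$. After iteration $i$, the coordinate $v=y_i$ and its latest increment $d$ both equal $\mu R_i$. They then evolve by $d^+=bd-cv$ and $v^+=v+d^+$, with varying $b\in[0,1-c]$. Direct expansion gives

$$c(v^+)^2+(1-c)(d^+)^2=(1-c)cv^2+b^2d^2\le(1-c)\big(cv^2+(1-c)d^2\big).$$

The form $cv^2+(1-c)d^2$ initially equals $\mu^2R_i^2$. Hence $cv^2\le\mu^2R_i^2$ and $|d|\le\mu R_i$ throughout. With $l=k-i$, it follows that $|y_i^k|\le\mu R_i\min\{l,\mu^{-1/2}\}$. Since $\psi(t)\le\mu|t|+ct^2$,

$$\psi(y_i^k/R_i)\le2\mu^2\min\{l,\mu^{-1/2}\}\le\min\{2\mu^2l,\ 1/500\}. \tag{8}$$

By the choice of $P$ and $Q$, the quadratic $t\mapsto\frac L2(QR_k-Pt)^2+At^2$ has minimizer $R_k$ and leading coefficient $LA/a$. Therefore, for every $i$,

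$$F_i(x^k)-F_k(x^k)=\frac{LA}a(R_i-R_k)^2-R_i^2\psi(y_i^k/R_i).$$

For $i>k$ the last term vanishes. For $i<k$, use $1-(1-a)^l\ge\frac12\min\{la,1\}$ and $L\ge2/3$. The first term is then at least

$$R_i^2\min\Big\{\frac{Aal^2}6,\frac A{6a}\Big\}\ge R_i^2\min\{3\mu^2l^2,\ 1/432\}.$$

In view of (8), all differences with $i\ne k$ are at least $\omega R^2$, where $\omega>0$ depends only on $r,\tau,K$. Choosing $R$ with $\omega R^2>\varepsilon$ completes the induction.

Finally, (7) gives $F(x^k)\ge(1-a)^{2k}F(x^0)\ge e^{-3ak}F(x^0)$, and $1/a=\tau/36+\sigma\tau^2/144\ge\Gamma_0/432$. □

## 4 Accelerated Linear Convergence to an $A_{\varepsilon'}$-stationary Point

By Theorem 3.2, a better worst-case rate requires a change in the algorithm. We hold the linearization of one active piece fixed for several extrapolated steps. Accelerated inner solvers for convex models are familiar from [2], and restart lengths are adapted to an unknown growth constant in [8]. We also examine the nearly active pieces only occasionally. A related saving appears in [10].

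Let $\theta_{-1}=\theta_0=1$ and $\theta_{j+1}=(1+\sqrt{1+4\theta_j^2})/2$ for $j\ge0$. For $x\in\operatorname{dom}F$ and $N\ge1$, define $\mathcal A_N(i,x)=y^N$, where $y^{-1}=y^0=x$ and

$$z^j=y^j+\frac{\theta_{j-1}-1}{\theta_j}(y^j-y^{j-1}),\qquad y^{j+1}=S_i(z^j,x).$$

These are $N$ steps of FISTA [1] applied to $\varphi_{i,x}$.

> **Algorithm 2**
>
> Choose $x=x^0\in\operatorname{dom}F$ and $\varepsilon>0$. For rounds $t=0,1,\dots$:
>
> *Descent phase.* Set $N=1$, $W=0$, $D=+\infty$. While $W<2^t$, perform the following *block*.
>
> 1. Choose $i\in\mathcal M(x)$. Compute $y=\mathcal A_N(i,x)$ and $D'=F(x)-F(y)$. Set $W\leftarrow W+N$.
> 2. If $D'>D/2$ and $rN^2<4$, set $N\leftarrow2N$.
> 3. Set $x\leftarrow y$ and $D\leftarrow D'$.
>
> *Test phase.* Put $n_t=\lfloor2^t/|\mathcal M_\varepsilon(x)|\rfloor$. If $n_t\ge1$, compute $y_i=\mathcal A_{n_t}(i,x)$ for $i\in\mathcal M_\varepsilon(x)$, and replace $x$ by a point $y_i$ that minimizes $F(y_i)+\frac\sigma2\|y_i-x\|^2$.

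In this section $x^k$ denotes the current value of $x$ after $k$ steps, counting every evaluation of a map $S_i$ in both phases. Put

$$\rho=r\tau,\qquad\Gamma=\max\{\sqrt\tau\,(1+\rho)^{3/2},\ (1+\rho)^2\},\qquad\Gamma_*=\sqrt\tau+r^{3/2}\tau^2 .$$

If $r\le1$, then $1+\rho\le2\tau$, and consequently $\Gamma_*\le\Gamma\le2\Gamma_*$.

We need the estimate of [1] with an arbitrary comparison point.

**Lemma 4.1** *Under Assumption 1, the point $y=\mathcal A_N(i,x)$ satisfies, for all $u$,*

$$F(y)+\frac\sigma2\|y-x\|^2\le\varphi_{i,x}(y)\le\varphi_{i,x}(u)+\frac{2L}{N^2}\|u-x\|^2 .$$

*Proof* The first inequality follows from (2). For the second, let $u\in\operatorname{dom}F$. Put $e_j=\varphi_{i,x}(y^j)-\varphi_{i,x}(u)$ and $v^j=y^j+\theta_j(z^j-y^j)$. Then $v^0=x$ and $v^{j+1}=y^j+\theta_j(y^{j+1}-y^j)$. Apply Lemma 2.1(i) at the point $(1-1/\theta_j)y^j+u/\theta_j$ and use convexity:

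$$\theta_j^2e_{j+1}+\frac L2\|u-v^{j+1}\|^2\le(\theta_j^2-\theta_j)e_j+\frac L2\|u-v^j\|^2 .$$

The coefficient of $e_j$ is $0$ for $j=0$ and $\theta_{j-1}^2$ for $j\ge1$. Sum over $j<N$ and use $\theta_{N-1}\ge N/2$. □

Take $u=x$ and an active index in Lemma 4.1. It follows that every update, in either phase, satisfies

$$F(x^{k+1})+\frac\sigma2\|x^{k+1}-x^k\|^2\le F(x^k). \tag{9}$$

Let $F^*=\lim_kF(x^k)$, and call $F(x)-F^*$ the *gap*.

**Lemma 4.2** *Let Assumptions 1 and 2 hold, and put $\eta_N=\rho+4\tau/N^2$. There is $t_0$ such that every block of length $N$ in a round $t\ge t_0$ satisfies*

$$F(y)-F^*\le4\eta_N(1+\eta_N)\,(F(x)-F(y)). \tag{10}$$

*On $\mathcal U(r,\tau)$ one can take $t_0=0$, and $F^*=\min F$.*

*Proof* Write $\eta=\eta_N$, $\mu=L/\tau$ and $\lambda=\eta\mu=\hat L+4L/N^2$. By Lemma 4.1 and (2),

$$F(y)\le F_i(u)+\frac\lambda2\|u-x\|^2\quad\text{for all }u. \tag{11}$$

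Let $p$ minimize $F_i+(\lambda+\mu/2)\|\cdot-x\|^2$. It exists because $F_i$ is closed and bounded below. Since $i$ is active, $F_i(p)+(\lambda+\mu/2)\|p-x\|^2\le F(x)$. Combining this with (11) at $u=p$ gives

$$F(x)-F(y)\ge\frac{\mu(1+\eta)}2\|p-x\|^2. \tag{12}$$

The optimality condition for $p$ is $(2\lambda+\mu)(x-p)\in\partial H(p)-\nabla g_i(p)$. By Lemma 2.1(iii),

$$\tau\|p-T_i(p)\|\le(1+2\eta)\|p-x\| .$$

Along the sequence of all blocks, $\eta$ is bounded and $F(x)-F(y)\to0$. Hence these residuals tend to zero. Also $F_i(p)\le F(x)$, and $F(x)$ decreases to $F^*$. So Lemma 2.2 applies to the points $p$.

For all late blocks it provides $u$ with $F_i(u)\le F^*$ and $\|u-x\|\le2(1+\eta)\|p-x\|$. Then (11) gives

$$F(y)-F^*\le2\eta\mu(1+\eta)^2\|p-x\|^2,$$

and (10) follows from (12). On $\mathcal U(r,\tau)$ the argument applies to every block with $\min F$ in place of $F^*$, which also gives $F^*=\min F$. □

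The next lemma shows that not knowing $\tau$ costs only a constant factor.

**Lemma 4.3** *Under Assumptions 1 and 2, the descent phase of a round $t\ge t_0$ multiplies the gap by at most $\exp(1-2^t/(1120\,\Gamma))$.*

*Proof* Put $M=\sqrt{\tau/(1+\rho)}$ and $\bar N=40\max\{1,M\}$, so that $(1+\rho)^2\bar N=40\Gamma$. We first show that all block lengths in the round are at most $\bar N$.

*Case (I): $\rho\ge1/20$.* Doubling requires $N<2/\sqrt r$, so every length is at most $\max\{1,4/\sqrt r\}$. The claim follows from $1/r=\tau/\rho\le21M^2$.

*Case (II): $\rho<1/20$.* If a block has $N^2\ge80\tau$, then $\eta_N\le1/10$. By (10), the remaining gap is at most half the decrease just obtained, so the next block cannot trigger a doubling. A block that does trigger a doubling therefore has a predecessor of length less than $\sqrt{80\tau}$. The new length is less than $4\sqrt{80\tau}\le40M$.

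For $N\le\bar N$ we have

$$1+2\eta_N\le3(1+\rho)(\bar N/N)^2. \tag{13}$$

We may assume that the gap at the end of the phase is positive. Group the consecutive blocks by their length $N$. Suppose that a group contains $l_N$ blocks and multiplies the gap by $e^{-h_N}$. Put $h=\sum_Nh_N$.

If $rN^2\ge4$, then $\eta_N\le2\rho$. By (10), each block multiplies the gap by at most $1-(1+2\eta_N)^{-2}$. Thus

$$l_N\le16(1+\rho)^2h_N .$$

If $rN^2<4$ and $l=l_N\ge2$, let $D_1,\dots,D_l$ be the decreases in the group. Blocks $2,\dots,l-1$ triggered no doubling, so $D_{l-1}\le2^{2-l}D_1$. By (10), the gap after the group is at most $(1+2\eta_N)^2D_{l-1}$. The gap before the group is at least $D_1$. Hence $e^{-h_N}\le(1+2\eta_N)^22^{2-l}$, and (13) gives

$$l_N\le6+2\log_2(1+\rho)+4\log_2(\bar N/N)+2h_N .$$

This is also true when $l_N=1$.

Over the powers of two up to $\bar N$ we have $\sum N\le2\bar N$ and $\sum N\log_2(\bar N/N)\le4\bar N$. Therefore

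$$2^t\le\sum_NNl_N\le\bar N\big(28+4\log_2(1+\rho)+16(1+\rho)^2h\big)\le1120\,\Gamma(1+h).$$

Solving for $h$ proves the lemma. □

We can now prove the main theorem.

**Theorem 4.1** *Let Assumptions 1 and 2 hold, and let $x^k$ be generated by Algorithm 2. There is an absolute constant $C$ with the following properties.*

(i) *For all large $k$,*

$$0\le F(x^k)-F^*\le\exp\Big(1-\frac k{C\Gamma}\Big)\,(F(x^0)-F^*).$$

*On $\mathcal U(r,\tau)$ this holds for all $k\ge0$, and $F^*=\min F$.*

(ii) *The sequence converges to a point $x^\infty$, and $\|x^k-x^\infty\|=O(e^{-k/(2C\Gamma)})$.*

(iii) *$F(x^\infty)=F^*$, and $x^\infty$ is $A_{\varepsilon'}$-stationary for every $\varepsilon'\in(0,\varepsilon)$.*

*Proof* (i) The first block of a round never triggers a doubling. Hence each later block is no longer than all its predecessors in that round together, and the descent phase takes at most $2^{t+1}$ steps. The test phase takes at most $2^t$ steps.

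If $t$ is the last round completed within $k$ steps, then $k\le3\sum_{j\le t+1}2^j<12\cdot2^t$. For $t\ge t_0$, Lemma 4.3 and (9) give the estimate with $C=13440$. If no round has been completed, then $k<3$ and the estimate follows from (9).

(ii) By (9), $\|x^{k+1}-x^k\|^2\le2(F(x^k)-F^*)/\sigma$. Take square roots, apply (i), and sum the geometric series.

(iii) Let $i\in\mathcal M_{\varepsilon'}(x^\infty)$. In all late test phases we have $i\in\mathcal M_\varepsilon(x)$, and $n_t\ge\lfloor2^t/m\rfloor\to\infty$. The selection rule and Lemma 4.1 give, for each $u\in\operatorname{dom}F$,

$$F^*\le F(y_i)+\frac\sigma2\|y_i-x\|^2\le\varphi_{i,x}(u)+\frac{2L}{n_t^2}\|u-x\|^2 .$$

Letting $t\to\infty$ and using lower semicontinuity, we obtain $F(x^\infty)\le F^*\le\varphi_{i,x^\infty}(u)$. This is $A_{\varepsilon'}$-stationarity. Taking $u=x^\infty$ and $i\in\mathcal M(x^\infty)$ gives $F(x^\infty)=F^*$. □

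## 5 Optimality of the Rate

We consider deterministic methods that know $L$, $r$, $\tau$, $H_n$ and all $g_i$, and learn $H_s$ by querying its value and gradient. All other computation is free. Algorithm 2 needs at most $2k+1$ queries for $k$ steps.

As in [3, 21], the hard function is a tridiagonal quadratic of the type used in [15], plus a separable term. We give it two independent scales, which allows us to prescribe $r$ and $\tau$ separately. The error bound comes from an estimate of the inverse of the tridiagonal matrix.

Let $0<a\le b\le1/2$ and $n\ge2$. Let $B\in\mathbb R^{n\times n}$ be tridiagonal, with diagonal entries $2\cosh b$ and adjacent entries $-1$. Put

$$\lambda=2\cosh b-2\cosh a\in[0,2b^2],\qquad w_i=\sinh((n+1-i)a),\qquad w=(w_1,\dots,w_n).$$

With $\chi(t)=\min\{1,\max\{0,4t-3\}\}$, define

$$f(x)=\frac12x^\top Bx-\lambda\sum_{i=1}^nw_i^2\int_0^{x_i/w_i}\chi(t)\,dt .$$

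**Lemma 5.1** *The function $f$ is coercive, $\min f=f(0)=0$, and the following hold.*

(i) *Both $f+\frac{3\lambda}2\|\cdot\|^2$ and $\frac52\|\cdot\|^2-f$ are convex.*

(ii) *$\|x\|\le7a^{-1/2}b^{-3/2}\|\nabla f(x)\|$ for all $x$.*

(iii) *If $k\ge0$ and $x_i=w_i$ for all $i>k$, then $\partial_if(x)=0$ for $i>k+1$, and $f(x)\ge\frac38b^2\sum_{i>k}w_i^2$.*

*Proof* We have $(2\cosh b-2)I\preceq B\preceq5I$ and $2\cosh b-2\ge\max\{b^2,\lambda\}$. Since $\chi$ is nondecreasing and $4$-Lipschitz, (i) follows.

The function $V(t)=\int_0^t(s-\chi(s))\,ds$ is nonnegative, with $V(1)=3/8$, and

$$f(x)\ge(\cosh a-1)\|x\|^2+\lambda\sum_iw_i^2V(x_i/w_i).$$

This gives coercivity, the minimum value, and the inequality in (iii). The gradient assertion in (iii) follows from $\chi(1)=1$ and the identity $(Bw)_i=\lambda w_i$ for $2\le i\le n$.

To prove (ii), put $\xi=\nabla f(x)$ and $y_i=w_i\chi(x_i/w_i)\in[0,w_i]$. Then

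$$x=B^{-1}\xi+\lambda B^{-1}y,\qquad\text{so}\qquad\|x\|\le b^{-2}\|\xi\|+\|y\|. \tag{14}$$

As $a\le b$, this suffices if $y=0$. Otherwise let $j$ be the first index with $y_j>0$, so that $x_j>\frac34w_j$. Since $w_{i+1}\le e^{-a}w_i$,

$$\|y\|^2\le\frac{w_j^2}{1-e^{-2a}}\le\frac{w_j^2}a. \tag{15}$$

The matrix $B^{-1}$ is entrywise nonnegative, by its Neumann series. The vector with entries $\pi_i=e^{-b|i-j|}/(2\sinh b)$ satisfies $B\pi\ge e_j$ entrywise, where $e_j$ is the $j$th unit vector. Hence $0\le B^{-1}e_j\le\pi$. Summing geometric series and using $b\le1/2$, we find

$$\|\pi\|^2\le\frac{\cosh b}{4\sinh^3b}\le\frac1{2b^3},\qquad\lambda\sum_{i\ge j}\pi_i\le\frac{2\cosh b-2}{2(1-e^{-b})\sinh b}=\frac1{1+e^{-b}}\le\frac58 .$$

The $j$th coordinate of the identity in (14) now gives

$$\frac34w_j<x_j\le(2b^3)^{-1/2}\|\xi\|+\frac58w_j .$$

Thus $w_j\le6b^{-3/2}\|\xi\|$. Together with (14), (15) and $a\le b$, this proves (ii). □

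**Theorem 5.1** *There is an absolute constant $C'$ with the following property. Let $0<r\le1$, $\tau\ge420$ and $K\ge1$. For every deterministic method started at $x^0=0$, there is an instance in $\mathcal U(r,\tau)$, with $m=1$ and a unique minimizer $x^*\ne0$, on which the output $\hat x$ after $K$ queries satisfies*

$$\|\hat x-x^*\|^2\ge\tfrac14e^{-C'K/\Gamma_*}\|x^0-x^*\|^2,$$

$$F(\hat x)-\min F\ge\tau^{-1}e^{-C'K/\Gamma_*}(F(x^0)-\min F).$$

*Proof* *Parameters.* Use (6) and set

$$b=\max\Big\{\frac{\sqrt r}2,\sqrt{\frac{105}\tau}\Big\},\qquad a=\frac{105^2}{b^3\tau^2}.$$

Then $0<a\le b\le1/2$, and

$$\frac1a=\max\Big\{\frac{r^{3/2}\tau^2}{8\cdot105^2},\sqrt{\frac\tau{105}}\Big\}\ge\frac{\Gamma_*}{16\cdot105^2}. \tag{16}$$

If $b=\sqrt{105/\tau}$, then $a=b$ and $\lambda=0$. Otherwise $\lambda\le2b^2=r/2$. In both cases $\lambda/5\le\sigma$.

As $n\to\infty$, the ratio $\sum_{i>K}w_i^2/\|w\|^2$ tends to $e^{-2aK}$. Fix $n>K$ for which it is at least $\frac14e^{-2aK}$.

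*The instance.* For $U\in\mathbb R^{(n+K+1)\times n}$ with orthonormal columns $u_1,\dots,u_n$, define

$$F(x)=\frac1{15}f(w+U^\top x)+\frac16\|x-UU^\top x\|^2,\qquad H_s=F+\frac\sigma2\|\cdot\|^2,\qquad g_1=\sigma\|\cdot\|^2 .$$

Then $F=H_s+H_n-g_1$. By Lemma 5.1(i), $H_s$ is convex and its gradient is Lipschitz with constant $1/3+\sigma\le L$. The function $F$ is coercive, with minimum $0$ at $x^*=-Uw$.

Apply Lemma 5.1(ii) on the range of $U$, noting that $105a^{-1/2}b^{-3/2}=\tau$. On the orthogonal complement use $\tau\ge3$. This gives $\|x-x^*\|\le\tau\|\nabla F(x)\|$ for all $x$. So the instance belongs to $\mathcal U(r,\tau)$ for every $U$.

*The choice of $U$.* We use the standard resisting oracle; see [3]. Let $\xi^0,\dots,\xi^{K-1}$ be the queries and put $\xi^K=\hat x$. On receiving $\xi^k$ with $k<K$, choose a unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to $\xi^0,\dots,\xi^k$. After receiving $\xi^K$, choose the remaining columns orthogonal to all the $\xi^k$. The dimension permits these choices.

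The vector $U^\top\xi^k$ is supported on its first $k$ coordinates. By Lemma 5.1(iii), $H_s(\xi^k)$ and $\nabla H_s(\xi^k)$ depend on $U$ only through $u_1,\dots,u_{k+1}$. Each query can therefore be answered when it is made, consistently with the final instance.

*The estimates.* The vector $w+U^\top\hat x$ agrees with $w$ beyond coordinate $K$. Hence

$$\|\hat x-x^*\|^2\ge\sum_{i>K}w_i^2\ge\tfrac14e^{-2aK}\|x^*\|^2 .$$

By Lemma 5.1(iii), $f(w)\le\frac52\|w\|^2$ and $b^2\ge105/\tau$,

$$\frac{F(\hat x)}{F(0)}\ge\frac{3b^2}{80}e^{-2aK}\ge\tau^{-1}e^{-2aK}.$$

In view of (16), we may take $C'=32\cdot105^2$. □

**Corollary 5.1** *Let $0<r\le1$, $\tau\ge420$ and $0<\alpha\le\tau^{-2}$. The optimal deterministic worst-case number of queries needed to reduce $F-\min F$ by the factor $\alpha$ on $\mathcal U(r,\tau)$ is*

$$\Theta\big((\sqrt\tau+r^{3/2}\tau^2)\log(1/\alpha)\big),$$

*with absolute implied constants. Algorithm 2 attains this order.*

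*Proof* The upper bound follows from Theorem 4.1(i) and $\Gamma\le2\Gamma_*$. By Theorem 5.1, a successful method needs $C'K/\Gamma_*\ge\log(1/(\alpha\tau))\ge\frac12\log(1/\alpha)$. □

## 6 Discussion of a Concrete Model

Consider least squares with the truncated $\ell_1$ penalty, as in [18, Example 2]:

$$F(x)=\frac12\|Ax-b\|^2+\lambda\|x\|_1-\lambda\kappa\sum_{j=1}^p|x_{[j]}|,\qquad A\ne0,\quad\lambda>0,\quad0<\kappa<1 .$$

Here $x_{[j]}$ is the entry of $j$th largest magnitude. The function $F$ is coercive, and the subtracted term is the maximum of $2^p\binom np$ linear functions. Add $\frac\sigma2\|x\|^2$ to each of them and to $\lambda\|x\|_1$. Assumption 1 then holds with $L=\|A\|^2$ and $\hat L=\sigma$.

Each piece is a convex quadratic plus a polyhedral function. Convexity gives the isocost condition, and the error bound for this class is classical [19]; see also [5]. Let $\tau_0\ge1$ be an error bound constant for all pieces with respect to the usual proximal gradient residual with stepsize $1/L$.

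The map $T_i$ is the proximal gradient map with stepsize $1/(L+\sigma)$. Its residual is at least $L/(L+\sigma)$ times the former one. We may therefore take $\tau=2\tau_0$ for all $\sigma\le L$, and then $\rho\le2$ for every $\sigma\le L/\tau_0$.

For such $\sigma$, Algorithm 2 converges at a rate of $O(\sqrt{\tau_0})$ steps per halving of the error. The estimate of [18] for PEDCA$_e$ is of order at least $\tau_0^2$ iterations, each of which processes all of $\mathcal M_\varepsilon(x^k)$. Algorithm 2 forms this set only $O(\log k)$ times in $k$ steps.

## 7 Conclusions

Under the piecewise error bound and isocost conditions with $r\le1$, the worst-case order of sPDCA$_e$ and PEDCA$_e$ is $\tau+r\tau^2$ iterations per halving of the error. Changes of the active piece can prevent their extrapolation from helping. Holding the linearization fixed over blocks of adaptive length lowers the order to $\sqrt\tau+r^{3/2}\tau^2$ steps, which is optimal among deterministic first-order methods. Occasional tests of the nearly active pieces give $A_{\varepsilon'}$-stationarity at a constant factor in cost.

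As usual for dimension-free lower bounds, the dimension of the hard instances grows with the number of iterations. In Theorem 3.2 the number of pieces grows as well. Theorems 3.1 and 4.1 also hold for $r>1$, but we do not claim optimality in that range or against randomized methods.

## References

1. A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1):183–202, 2009.
2. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 28(2):1751–1772, 2018.
3. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Math. Program.*, 185:315–355, 2021.
4. H. Dong and M. Tao. On the linear convergence to weak/standard d-stationary points of DCA-based algorithms for structured nonsmooth DC programming. *J. Optim. Theory Appl.*, 189(1):190–220, 2021.
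5. D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. *Math. Oper. Res.*, 43(3):919–948, 2018.
6. Zhangcheng Feng and Y. Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.
7. Zixu Feng and H. Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak–Łojasiewicz inequality. arXiv:2603.21516, 2026.
8. O. Fercoq and Z. Qu. Adaptive restart of accelerated gradient methods under local quadratic growth condition. arXiv:1709.02300, 2017.
9. J. Hermant. Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.
10. H. A. Le Thi, V. N. Huynh, and T. Pham Dinh. Finding directional stationary points of DC programs. arXiv:2605.15838, 2026.
11. R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998. General reference for subdifferentials and proximal maps.
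12. Z. Lu and Z. Zhou. Nonmonotone enhanced proximal DC algorithms for a class of structured nonsmooth DC programming. *SIAM J. Optim.*, 29(4):2725–2752, 2019.
13. Z. Lu, Z. Zhou, and Z. Sun. Enhanced proximal DC algorithms with extrapolation for a class of structured nonsmooth DC minimization. *Math. Program.*, 176:369–401, 2019.
14. Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.*, 46:157–178, 1993.
15. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
16. Y.-S. Niu. RA-DCA: a randomized active-set DCA for directional stationarity in max-structured DC programs. arXiv:2605.23550, 2026.
17. J.-S. Pang, M. Razaviyayn, and A. Alvarado. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.*, 42(1):95–118, 2017.
18. M. Tao and J.-N. Li. Error bound and isocost imply linear convergence of DCA-based algorithms to d-stationarity. Preprint, Optimization Online, 2022. Statement numbers refer to the preprint.
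19. P. Tseng and S. Yun. A coordinate gradient descent method for nonsmooth separable minimization. *Math. Program.*, 117:387–423, 2009.
20. B. Wen, X. Chen, and T. K. Pong. A proximal difference-of-convex algorithm with extrapolation. *Comput. Optim. Appl.*, 69(2):297–324, 2018.
21. P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. arXiv:2212.13551, 2022.
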